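# Tight Lower Completions and Optimal Additive Error in Value Querying of Subadditive Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subadditive set functions model valuations and costs without complementarities, and usually only a few of their values can be measured. The remaining values lie between a lower and an upper completion, whose distance is called the divergence. Černý, Sychrovský, Úradník and Černý gave tight upper completions for subadditive monotone (SAM) and fractionally subadditive (XOS) functions, and asked how to minimize the divergence with $t$ value queries. We strengthen their results in three ways. (i) We give tight lower completions for both classes. (ii) For every budget $t\ge2$, we determine up to constant factors the share of the range of values that optimal queries exclude under the worst prior. For $n\le t\le 2^{o(n)}$, this share is $(2+o(1))\log_2t/n$ for SAM functions and $(1+o(1))/(2\ln(n/\log_2t))$ for XOS functions, both offline and online. (iii) For $t=2^{\rho n}$ with $0.46\le\rho<1$, we find the exact limit of the optimal divergence in both classes.

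## 1 Introduction

Valuations of bidders, costs of coalitions and scores of feature sets are all set functions, and measuring all of their $2^n$ values is rarely possible. Structure makes up for part of the missing data. If the function is subadditive, the measured values confine every other value to an interval. The endpoints of these intervals form the lower and upper completions, and their total length is the additive uncertainty that remains.

Černý et al. [4] call this quantity the *divergence*, and study a principal who knows a prior over functions and spends $t$ value queries to reduce it. Their main results are formulas for the completions along the complement-free hierarchy, building on work on incomplete cooperative games [10, 13]. For SAM and XOS functions they prove tightness only of the upper completion. They evaluate query strategies experimentally for $n\le10$, and do not bound the divergence attainable in these classes with a given budget.

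Several neighbouring problems are better understood. Bhaskar and Kumar [2] characterize the partial functions that have a SAM or an XOS extension, in the first case following Badanidiyuru et al. [1]. Sketching asks for a multiplicative approximation of every value [1, 8]. Its lower bounds may be witnessed by a few sets of small value, so they do not control the total additive error. Universal set families [5] aim only at the maximum of the function. Under the uniform distribution, XOS functions can be learned to any constant additive error from polynomially many examples [7]. A small divergence demands more than learning, because it constrains *every* function consistent with the answers. To our knowledge, the following question has remained open:

> *How small can the divergence be made with $t$ value queries, whatever the prior?*

We first supply the missing tight lower completions. These follow by short arguments from the extension constructions of [1, 2]. Our main work is to use them to answer the question. Scale the function so that its values range over an interval of length one. Let $D$ be the optimal divergence per subset under the worst prior, and call $G=1-D$ the *gain*. We prove the following, where $H$ is the binary entropy and $p$ solves $H(p/2)-H(p)/2=\rho$.

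| Class | $G$ for $n\le t\le2^{o(n)}$ | $\lim D$ for $t=2^{\rho n}$, $0.46\le\rho<1$ |
|---|---|---|
| subadditive | $o(1)$ | $1$ |
| SAM | $(2+o(1))\dfrac{\log_2t}{n}$ | $1/2$ |
| XOS | $\dfrac{1+o(1)}{2\ln(n/\log_2t)}$ | $1-p$ |
| monotone submodular | $1/2+o(1)$ | not determined |

The two middle rows are the main results (Propositions 5, 6 and 9). For these classes we also find the order of $G$ for all $2\le t\le2^n$. The outer rows use standard constructions and are included for comparison.

The tight lower completion is essential for the XOS row. With $n$ queries it guarantees a gain of about $1/(2\ln n)$. With the completions of [4], no polynomial number of queries guarantees more than $O(\sqrt{\log n/n})$.

Our impossibility proofs hide a random set behind a symmetric function, an idea from value-oracle lower bounds [8, 11, 12]. The random families we query are of the kind used in rate-distortion theory and for asymmetric covering codes [6]. The use of majority at exponential budgets comes from one-sided DNF approximation [3]. All proofs are in Appendix A.

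## 2 Preliminaries and Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge3$. All set functions vanish on $\emptyset$. We write $\log$ for $\log_2$, $x_+=\max\{x,0\}$, and $a(X)=\sum_{i\in X}a_i$ for $a\in\mathbb R^N$.

**Definition 1.** A function $f\colon2^N\to\mathbb R$ is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$ for disjoint $X,Y$. It is *SAM* if it is also non-decreasing. It is *XOS* if $f(X)=\max_{a\in A}a(X)$ for a finite set $A\subseteq\mathbb R^N_{\ge0}$ of *clauses*. It is *symmetric* if $f(X)$ depends only on $|X|$.

We denote the first three classes by $\mathbb S^n\supseteq\mathbb{SAM}^n\supseteq\mathbb{XOS}^n$, and the monotone submodular functions by $\mathbb{SM}^n$. The symbol $\mathbb C^n$ stands for any of these four classes. Each is a polyhedral cone invariant under permutations of $N$. For XOS this holds because $f$ is XOS exactly when every $T\subseteq N$ has a vector $a\ge0$ with $a(T)=f(T)$ and $a(X)\le f(X)$ for all $X$.

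We use the model of [4]. The values on $\mathcal K_0=\{\emptyset,N\}\cup\{\{i\}:i\in N\}$ are free. After querying a family $\mathcal Q$, the *known* sets are $\mathcal K=\mathcal K_0\cup\mathcal Q$.

**Definition 2.** Let $f\in\mathbb C^n$. An *extension* of $(f,\mathcal K)$ is a function $g\in\mathbb C^n$ that agrees with $f$ on $\mathcal K$. The *tight upper* and *tight lower completions* $\overline f_{\mathcal K}(S)$ and $\underline f_{\mathcal K}(S)$ are the maximum and the minimum of $g(S)$ over all extensions.

We drop the index $\mathcal K$ when it is clear. In the three monotone classes, $f$ is *normalized* if $f(N)=1$. In $\mathbb S^n$ we follow [4] and require $f(\{i\})=0$ for all $i$ and $f(N)=-1$. All extensions then take values in $[0,1]$ or in $[-1,0]$, respectively.

**Definition 3.** For normalized $f\in\mathbb C^n$, the *divergence per subset* is
$$\delta_f(\mathcal Q)=2^{-n}\,\big\|\overline f_{\mathcal K}-\underline f_{\mathcal K}\big\|_1\in[0,1].$$
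With $\mathcal F$ ranging over the priors on normalized functions in $\mathbb C^n$, the *optimal divergence* and the *gain* are
$$D_{\mathbb C}(n,t)=\sup_{\mathcal F}\ \min_{|\mathcal Q|\le t}\ \mathbb E_{f\sim\mathcal F}\,\delta_f(\mathcal Q),\qquad G_{\mathbb C}(n,t)=1-D_{\mathbb C}(n,t).$$

The inner minimum is the offline principal's problem of [4] for the $\ell_1$-norm. In the online problem, each query may depend on earlier answers and on random choices. As in [4], the prior only guides the queries, and the completions range over the whole class.

## 3 Tight Lower Completions for Classes of Subadditive Functions

### 3.1 Subadditive monotone functions

The tight upper completion in $\mathbb{SAM}^n$ is the cost of a cheapest cover by known sets [4, Section 3.2]:
$$\overline f(S)=\min\Big\{\sum_{K\in\mathcal J}f(K):\ \mathcal J\subseteq\mathcal K,\ S\subseteq\bigcup\mathcal J\Big\}.\tag{1}$$

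**Proposition 1.** *The tight lower completion in $\mathbb{SAM}^n$ is*
$$\underline f(S)=\max_{T\in\mathcal K}\big[f(T)-\overline f(T\setminus S)\big].\tag{2}$$

The lower function of [4] is the same maximum restricted to $T\subseteq S$ and $T\supseteq S$. It discards the known sets that are incomparable with $S$.

### 3.2 Fractionally subadditive functions

For XOS functions, [4] suggests the same restricted subtraction with the XOS upper completion. The tight answer has a different form. Define
$$P=\{a\in\mathbb R^N_{\ge0}:a(K)\le f(K)\text{ for all }K\in\mathcal K\},\qquad P_T=\{a\in P:a(T)=f(T)\}.$$

**Proposition 2.** *The tight completions in $\mathbb{XOS}^n$ are*
$$\overline f(S)=\max_{a\in P}a(S),\qquad\underline f(S)=\max_{T\in\mathcal K}\ \min_{a\in P_T}a(S).\tag{3}$$

The first formula is the linear programming dual of the fractional cover formula in [4]. The second takes $|\mathcal K|$ linear programs in $n$ variables, so it can be evaluated in polynomial time.

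In both classes the improvement can already be large after one query.

**Proposition 3.** *There are a normalized $f\in\mathbb{XOS}^n$ and a single query after which $f$ is the only SAM extension, while the SAM and the XOS completions of [4] remain at $\ell_1$-distance at least $(1/16-o(1))2^n$.*

## 4 Optimal Divergence for a Given Query Budget

### 4.1 Offline and online queries

The divergence between tight completions is concave in $f$. This lets us remove both the prior and the adaptivity from the problem.

**Proposition 4.** *For each of the four classes and all $n,t$,*
$$D_{\mathbb C}(n,t)=\max_f\ \min_{|\mathcal Q|\le t}\delta_f(\mathcal Q),$$
*where $f$ ranges over the normalized symmetric functions in $\mathbb C^n$. The value is the same for an online principal.*

The extensions of $f$ here need not be symmetric. All results below therefore hold for both the offline and the online problem.

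### 4.2 Subadditive monotone functions

**Proposition 5.** *For all $2\le t\le2^n$,*
$$\frac{\lfloor\log t\rfloor}{4n}\le G_{\mathbb{SAM}}(n,t)\le\frac{2\log t+O(1)}{n}.$$
*If $t\to\infty$ and $\log t=o(n)$, then $G_{\mathbb{SAM}}(n,t)=(2+o(1))\dfrac{\log t}{n}$.*

The asymptotically optimal strategy fixes a set $M$. It spends half of the budget on small enlargements of $M$ and half on small reductions. The hard function is a truncated linear cost with a fixed charge of about $\log t$.

### 4.3 Fractionally subadditive functions

**Proposition 6.** *For all $2\le t\le2^n$,*
$$G_{\mathbb{XOS}}(n,t)=\Theta\Big(\min\Big\{\frac tn,\ \frac1{\ln(2n/\log t)}\Big\}\Big).$$
*If $t\ge n$ and $\log t=o(n)$, then $G_{\mathbb{XOS}}(n,t)=\dfrac{1+o(1)}{2\ln(n/\log t)}$.*

Here the principal queries either all subsets of a small set, or one set together with subsets obtained by deleting one element. By Propositions 5 and 6, any constant gain costs $2^{\Omega(n)}$ queries in both classes.

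Subtraction cannot replace (3), even when it is taken over all known sets.

**Proposition 7.** *Let $\ell(S)=\max_{T\in\mathcal K}[f(T)-\overline f(T\setminus S)]$, where $\overline f$ is the tight XOS upper completion. For all $n,t$ there is a normalized $f\in\mathbb{XOS}^n$ such that every family of at most $t$ queries leaves*
$$2^{-n}\|\overline f-\ell\|_1\ge1-O\big(\sqrt{\log(t+n)/n}\big).$$

### 4.4 Submodular functions

One step further down the hierarchy, a single chain of queries is asymptotically as good as any subexponential family.

**Proposition 8.** *If $t\ge n$ and $\log t=o(n)$, then $G_{\mathbb{SM}}(n,t)=1/2+o(1)$.*

### 4.5 Exponential budgets

The function $R(p)=H(p/2)-H(p)/2$ has derivative $\frac12\log\frac{2-p}{1-p}>0$, and increases from $R(0)=0$ to $R(1)=1$. Put $\rho_0=R(2/3)=0.459\ldots$

**Proposition 9.** *Fix $\rho\in(0,1)$, and let $t=\lfloor2^{\rho n}\rfloor$ and $p=R^{-1}(\rho)$. As $n\to\infty$,*
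$$D_{\mathbb S}(n,t)\to1,\qquad D_{\mathbb{SAM}}(n,t)\ge\tfrac12-o(1),\qquad D_{\mathbb{XOS}}(n,t)\le1-p+o(1).$$
*If $\rho>\rho_0$, then*
$$D_{\mathbb{SAM}}(n,t)\to\tfrac12\qquad\text{and}\qquad D_{\mathbb{XOS}}(n,t)\to1-p.$$

Thus raising the budget from $2^{n/2}$ to $2^{0.99n}$ brings no asymptotic benefit for SAM functions. The XOS divergence is about $0.29$ at $2^{n/2}$ queries, and it decreases continuously to zero as $\rho\to1$.

## 5 Conclusion

Both completions are now tight for SAM and XOS functions, and the gain is known up to constant factors for every budget $t\ge2$. With polynomially many queries it is of order at most $\log n/n$ for SAM functions, whereas $n$ queries already give order $1/\log n$ for XOS functions.

We have not determined the exact limits for rates $0<\rho\le\rho_0$, or the leading constant for XOS functions for all $t<n$. The corresponding question for the class SCMM of [4] also remains open.

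## A Proofs of Results

### A.1 Completions

**Proof of Proposition 1.** Fix $S$ and let $\ell$ be the right-hand side of (2). Taking $T=\emptyset$ shows that $\ell\ge0$. Every extension $g$ and every known $T$ satisfy
$$f(T)\le g(T\cap S)+g(T\setminus S)\le g(S)+\overline f(T\setminus S).$$
Hence $g(S)\ge\ell$.

Conversely, put $g(X)=\min\{\overline f(X),\ \ell+\overline f(X\setminus S)\}$. By (1), this is the cost of a cheapest cover of $X$ when $S$ is also available, at price $\ell$. So $g$ is SAM. For known $T$ the first term is $f(T)$, and the second is at least $f(T)$ by the choice of $\ell$. Thus $g$ is an extension, and $g(S)\le\ell$. ∎

**Proof of Proposition 2.** A finite set $A$ of clauses defines an extension if and only if $A\subseteq P$ and $A$ meets $P_T$ for every known $T$. In particular each $P_T$ is non-empty, and the value of any extension at $S$ lies between the two expressions in (3).

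To attain the first expression, add a maximizer of $a(S)$ over $P$ to the clauses of $f$. To attain the second, take as clauses one minimizer of $a(S)$ from each $P_T$. ∎

**Proof of Proposition 3.** Write $N=A\cup\{w,z,z'\}$ with $|A|=m=n-3$. Let $f(X)=m$ if $w\in X$, and $f(X)=|X\cap A|$ otherwise. This function is XOS with two clauses. Query $A\cup\{z\}$, and let $g$ be a SAM extension.

If $w\in X$, then $m=g(\{w\})\le g(X)\le g(N)=m$. If $w\notin X$, the singletons give $g(X)\le|X\cap A|$, and (2) with $T=A\cup\{z\}$ gives $g(X)\ge m-|A\setminus X|=|X\cap A|$. So $g=f$, and both upper completions equal $f$.

Now let $z'\in S$ and $w,z\notin S$. The known sets comparable with $S$ are $\emptyset$, singletons of value at most $1$, and $N$. The set $N$ contributes $m-f(N\setminus S)=0$. So both lower functions of [4] are at most $1$ at $S$. These sets $S$ form one eighth of all sets, and $f$ has average $m/2$ on them. Dividing by $m$ proves the claim. ∎

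### A.2 Symmetrization and common tools

**Proof of Proposition 4.** If $g_1,g_2$ extend $(f_1,\mathcal K)$ and $(f_2,\mathcal K)$, then a convex combination of $g_1,g_2$ extends the same combination of $f_1,f_2$. Hence $\overline f(S)$ is concave in $f$, $\underline f(S)$ is convex in $f$, and $\delta_f(\mathcal Q)$ is concave in $f$. These functions are also continuous, as the class is polyhedral.

Let $d$ be the right-hand side of the claimed identity. Given a prior $\mathcal F$ and a uniformly random permutation $\pi$ of $N$, put $f^*=\mathbb E_{f,\pi}[f\circ\pi]$. This is a normalized symmetric member of the class, so some $\mathcal Q$ with $|\mathcal Q|\le t$ has $\delta_{f^*}(\mathcal Q)\le d$. By Jensen's inequality,
$$\mathbb E_\pi\mathbb E_f\,\delta_f(\pi\mathcal Q)=\mathbb E_{f,\pi}\,\delta_{f\circ\pi}(\mathcal Q)\le\delta_{f^*}(\mathcal Q)\le d.$$
So one of the families $\pi\mathcal Q$ achieves at most $d$ offline.

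Conversely, concentrate the prior on a function $f$ attaining $d$. Every run of an online strategy ends with a family of at most $t$ queries, and hence with divergence at least $d$. ∎

From now on $S$ is a uniformly random subset of $N$, and $q=t+n+2\ge|\mathcal K|$. In the monotone classes,
$$1-\delta_f(\mathcal Q)=\mathbb E\,[1-\overline f(S)]+\mathbb E\,\underline f(S),\tag{4}$$
and both terms are non-negative.

To bound $G$ from below, Proposition 4 lets us fix a normalized symmetric function $f(X)=\phi(|X|)$ and choose queries for it. To bound $G$ from above, we exhibit one function and treat an arbitrary family $\mathcal Q$ of at most $t$ sets outside $\mathcal K_0$.

We write $\mathbf 1_W$ for the indicator vector of $W$, and $\nu_W=\mathbf 1_W/|W|$. Formulas that define set functions refer to non-empty sets.

**Lemma 1.**

1. *Let $h\ge0$ be symmetric and monotone, with $h(X)/|X|$ non-increasing in $|X|$. Then $h$ is XOS, with clauses $h(T)\nu_T$ for $T\ne\emptyset$.*
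2. *In $\mathbb{SAM}^n$ and in $\mathbb{XOS}^n$, let $0<M\le h(N)$ and $f=\min\{h,M\}/M$. Then $f$ is a normalized member of the class, $\overline f\ge\min\{\overline h,M\}/M$ and $\underline f\le\underline h/M$.*

*Proof.* For the first part, $h(T)\nu_T(X)\le h(X\cap T)\le h(X)$, with equality for $X=T$.

For the second, both classes are closed under $g\mapsto\min\{g,M\}$. For SAM this is immediate. For XOS, take for each $T$ a clause that is tight at $T$, restrict it to $T$, and scale its total down to $\min\{g(T),M\}$. So truncating and rescaling an extension of $h$ gives an extension of $f$. ∎

We use Hoeffding's inequality [9] in the following form. A sum of independent variables with ranges of lengths $r_i$ exceeds its mean by $\tau$ or more with probability at most $\exp(-2\tau^2/\sum r_i^2)$.

Call $S$ *balanced* if
$$\big||W\cap S|-|W|/2\big|\le\sqrt{2|W|\ln q}\qquad\text{for all }W=K\cap T\text{ with }K,T\in\mathcal K.$$
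The complement of a balanced set is balanced. Hoeffding's inequality and a union bound over at most $q^2$ pairs give
$$\Pr[S\text{ is not balanced}]\le2/q^2.\tag{5}$$

### A.3 Gain for subadditive monotone functions

**Proof of Proposition 5, upper bound.** Let $\lambda=2-1/t$, $c=\log_\lambda t$ and $h(X)=|X|+c$. For $W\subseteq N$ put $Z_W=|W\cap S|-c|W\setminus S|$. Since $\lambda+\lambda^{-c}=2$, we have $\mathbb E\lambda^{Z_W}=1$.

For known $T$, let $Y_T=(|T|-\overline h(T\setminus S))_+$. Consider a cheapest cover of $T\setminus S$. If it uses $N$, then $Y_T=0$. Otherwise it consists of a family $\mathcal J\subseteq\mathcal Q$ and of singletons. With $W=T\setminus\bigcup\mathcal J$, the singletons must cover $W\setminus S$, so the cost is at least
$$|T|-|W|+c|\mathcal J|+(1+c)|W\setminus S|=|T|+c|\mathcal J|-Z_W.$$
In either case,
$$\lambda^{Y_T}\le1+\sum_{\mathcal J\subseteq\mathcal Q}t^{-|\mathcal J|}\lambda^{Z_{T\setminus\bigcup\mathcal J}}.$$
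Taking expectations gives $\mathbb E\lambda^{Y_T}\le1+(1+1/t)^t<4$.

By (2), $\underline h(S)\le c+\max_TY_T$. Sets with $|T|\le1$ have $Y_T\le1$, and there are at most $t+1$ other known sets. Jensen's inequality therefore gives
$$\mathbb E\,\underline h(S)\le c+\log_\lambda\big(2+4(t+1)\big)\le\log_\lambda(7t^2).$$
Since $S$ and $N\setminus S$ have the same distribution, we also have $\mathbb E(n-\overline h(S))_+=\mathbb EY_N\le\log_\lambda4$.

For $f=\min\{h,n\}/n$, Lemma 1 and (4) yield $1-\delta_f(\mathcal Q)\le\log_\lambda(28t^2)/n$. This is $(2\log t+O(1))/n$, because $1/\log\lambda=1+O(1/t)$. ∎

**Proof of Proposition 5, lower bounds.** Let $b=\lfloor\log t\rfloor$, and query all subsets of a set $B$ of size $b$. Then $\underline f(S)\ge f(S\cap B)$. Since $f(S\cap B)+f(B\setminus S)\ge f(B)$,
$$\mathbb E\,\underline f(S)\ge\phi(b)/2.\tag{6}$$
Subadditivity gives $\phi(b)\ge1/\lceil n/b\rceil\ge b/(2n)$, which proves the bound for all $t$.

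Now let $t\to\infty$ with $\log t=o(n)$, and fix $\varepsilon\in(0,1)$. Put $k=\lfloor(1-\varepsilon)\log t\rfloor$ and $w=\lceil\sqrt{nk}\rceil$, so that $k=o(w)$ and $w=o(n)$.

Every set $W$ of size $w$ has a *covering family*: at most $t/2$ subsets of size $k$, at least one of which lies in $S$ with probability $1-o(1)$. Indeed, $|S\cap W|=(1/2+o(1))w$ with probability $1-o(1)$. A random $k$-subset of $W$ then lies in $S$ with probability at least $(1/2-o(1))^k\ge t^{-1+\varepsilon/2}$. So $\lfloor t/2\rfloor$ independent draws succeed with probability $1-o(1)$, and by averaging so does some fixed outcome of the draws.

Define
$$\gamma=\max\Big\{\phi(k),\ \max_{w\le y\le n-w}\big[\phi(y+k)-\phi(y-k)\big]\Big\}.$$
We claim that $t$ queries ensure $\underline f(S)\ge\gamma$ with probability $1-o(1)$. If $\gamma=\phi(k)$, query one covering family.

Otherwise let $M$ be a set of the maximizing size $y$. Take covering families $\mathcal A$ inside $N\setminus M$ and $\mathcal B$ inside $M$. Query $M\cup A$ for all $A\in\mathcal A$, and $M\setminus B$ for all $B\in\mathcal B$. If $A,B\subseteq S$, then $(M\cup A)\setminus S\subseteq M\setminus B$. So (2) gives $\underline f(S)\ge f(M\cup A)-f(M\setminus B)=\gamma$, proving the claim.

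It remains to bound $\gamma$. Starting from size $w$, take $\lfloor(n-2w)/(2k)\rfloor$ steps of length $2k$. Each step raises $\phi$ by at most $\gamma$, and fewer than $w+2k$ elements remain at the end. By subadditivity and $\phi(k)\le\gamma$,
$$1=\phi(n)\le\phi(w)+\frac n{2k}\gamma+\phi(w+2k)\le\Big(\frac n{2k}+\frac{2w}k+4\Big)\gamma.$$
Thus $\gamma\ge(2-o(1))k/n$, uniformly in $f$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.4 Gain for fractionally subadditive functions

Proposition 6 follows from one lower bound and two upper bounds.

**Lemma 2.** *For $2\le t\le2^n$ and $b=\lfloor\log t\rfloor$,*
$$G_{\mathbb{XOS}}(n,t)\ge\frac1{2\big(1+\ln(n/b)+n/(t-1)\big)}.$$

*Proof.* Let $\gamma$ be the largest value of $\mathbb E\,\underline f(S)$ attainable with $t$ queries. The argument for (6) applies to XOS extensions too, so $\phi(b)\le2\gamma$.

For $b<y\le n$, take sets $I\subseteq T$ with $|T|=y$ and $|I|=\min\{y,t-1\}$. Query $T$ and all $T\setminus\{i\}$ with $i\in I$. Every $a\in P_T$ satisfies
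$$a_i=a(T)-a(T\setminus\{i\})\ge\phi(y)-\phi(y-1)\qquad(i\in I).$$
By (3), $\underline f(S)\ge|S\cap I|\,(\phi(y)-\phi(y-1))$. Taking expectations,
$$\phi(y)-\phi(y-1)\le\frac{2\gamma}{|I|}\le2\gamma\Big(\frac1y+\frac1{t-1}\Big).$$
Sum over $y$, add $\phi(b)\le2\gamma$, and use $\phi(n)=1$. ∎

**Lemma 3.** *If $\Lambda=\ln(n/\ln q)$ exceeds a suitable absolute constant, then*
$$G_{\mathbb{XOS}}(n,t)\le\frac{1+O(\ln\Lambda/\Lambda)}{2\Lambda}.$$

*Proof.* Put $\varepsilon=\Lambda^{-2}$ and $b=128\,\varepsilon^{-2}\ln q<n$. Define
$$h_c(X)=\min\{1,\ \varepsilon+|X|/c\},\qquad h(X)=\int_b^nh_c(X)\,\frac{dc}c.$$
These functions satisfy the first part of Lemma 1, and $h(N)=\ln(n/b)=\Lambda-\ln(128\Lambda^4)$.

Fix a balanced $S$ and a known $T$ of size $y\ge1$. If $y\ge b$, then $\eta=\sqrt{2\ln q/y}\le\varepsilon/8$. In that case $T\setminus S\ne\emptyset$, and every known $K$ satisfies
$$\nu_{T\setminus S}(K)\le\frac{|K\cap T|/y+2\eta}{1-2\eta}\le\frac{|K\cap T|}y+\varepsilon.\tag{7}$$

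For $c\in[b,n]$ define
$$a^c=\begin{cases}\nu_{T\setminus S}&\text{if }c\le y,\\ h_c(T)\,\nu_T&\text{if }c>y.\end{cases}$$
In both cases $a^c(T)=h_c(T)$. Also $a^c(K)\le h_c(K)$ for all known $K$, by (7) in the first case and by Lemma 1 in the second. Hence $a=\int_b^na^c\,dc/c$ lies in the polytope $P_T$ of $h$. Only the scales $c>y$ put weight on $S$, so
$$a(S)\le\int_{\max\{y,b\}}^n\Big(\varepsilon+\frac{|T\cap S|}c\Big)\frac{dc}c\le\varepsilon\Lambda+\frac{|T\cap S|}{\max\{y,b\}}\le\frac1\Lambda+\frac12+\varepsilon.$$
The last step uses that $S$ is balanced. By (3), $\underline h(S)\le1/2+2/\Lambda$.

Now apply the construction to $T=N$ and the balanced set $N\setminus S$. It gives $h(N)\nu_S\in P$, and so $\overline h(S)=h(N)$. For $f=h/h(N)$, equations (4) and (5) yield
$$1-\delta_f(\mathcal Q)\le\frac{1/2+2/\Lambda}{\Lambda-\ln(128\Lambda^4)}+\frac2{q^2}.$$
The last term is at most $2e^{-2\Lambda}$. ∎

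**Lemma 4.** *For $t\ge2$, $G_{\mathbb{XOS}}(n,t)=O(t/n)$.*

*Proof.* Let $h(X)=\max\{|X|,3\}$, which is XOS by Lemma 1. Known sets with $|T|<3$ contribute at most $3$ to the lower completion in (3), by the clauses of that lemma.

Fix a known $T$ with $|T|\ge3$. Let $V\subseteq\mathbb R^T$ be spanned by the vectors $\mathbf 1_{K\cap T}$ with $K\in\mathcal Q\cup\{N\}$, so that $1\le\dim V\le t+1$. Suppose that $a\in[0,3]^T$ and $a-\mathbf 1_T\perp V$, and extend $a$ by zeros. Then $a$ respects the singleton constraints, and $a(K)=|K\cap T|$ on all other known sets. So $a\in P_T$.

Write $s=\mathbf 1_S$. By linear programming duality, the minimum of $a(S)$ over these vectors is
$$\max_{u\in V}\ \min_{a\in[0,3]^T}\sum_{i\in T}\big[a_is_i+u_i(1-a_i)\big]=\max_{u\in V}\Phi(u),\qquad\Phi(u)=\sum_{i\in T}\big[u_i-3(u_i-s_i)_+\big].$$
The function $\Phi$ is concave and $2$-Lipschitz in the $\ell_1$-norm. It satisfies $\Phi(0)=0$ and $\Phi(u)\le\|u\|_1$.

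Fix $u$ with $\|u\|_1=r$. The terms of $\Phi(u)$ are independent. The $i$-th term has mean at most $-|u_i|/2$. Its range has length $3\min\{(u_i)_+,1\}$, whose square is at most $9|u_i|$. Hoeffding's inequality gives
$$\Pr[\Phi(u)>-r/4]\le e^{-r/72}.$$

By the usual volume bound, the sphere $\{u\in V:\|u\|_1=r\}$ contains an $(r/10)$-net of at most $21^{t+1}$ points. If $\Phi\le-r/4$ on the net, then $\Phi<0$ on the sphere. By concavity and $\Phi(0)=0$, we then have $\Phi<0$ outside the sphere as well, so $\max_V\Phi\le r$.

A union bound over the net and over $T$ shows that
$$\Pr[\underline h(S)>r]\le(t+1)\,21^{t+1}e^{-r/72}\qquad(r\ge3).$$
Hence $\mathbb E\,\underline h(S)=O(t)$. An extension attaining $\underline h(N\setminus S)$ is subadditive, so $\overline h(S)\ge n-\underline h(N\setminus S)$. For $f=h/n$, both terms of (4) are therefore $O(t/n)$. ∎

**Proof of Proposition 6.** Lemma 2 gives both lower bounds, and Lemma 4 gives the upper bound $O(t/n)$.

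If $t\ge n$, then $\Lambda=\ln(n/\log t)+O(1)$. If $t<n$, then $\Lambda=(1-o(1))\ln n$. In both cases Lemma 3 gives $G_{\mathbb{XOS}}=O(1/\ln(2n/\log t))$, where for bounded $\Lambda$ we use $G_{\mathbb{XOS}}\le1$. Finally, if $t\ge n$ and $\log t=o(n)$, then $\Lambda\to\infty$, and Lemma 3 gives the leading constant. ∎

**Proof of Proposition 7.** Let $c=2\sqrt{2n\ln q}$ and $h(X)=|X|+c$, which is XOS by Lemma 1. If $S$ is balanced, then both $2\cdot\mathbf 1_S$ and $2\cdot\mathbf 1_{N\setminus S}$ lie in $P$. Hence $\overline h(S)\ge2|S|\ge n-c$, and every known $T$ satisfies
$$h(T)-\overline h(T\setminus S)\le|T|+c-2|T\setminus S|\le2c.$$
So the gap is at least $n-3c$ on balanced sets, and it is non-negative on all sets. Divide by $h(N)=n+c$ and apply (5). ∎

### A.5 Gain for submodular functions

**Proof of Proposition 8.** Query the sets $[i]=\{1,\dots,i\}$. By diminishing returns, every extension satisfies $g(S)\ge\sum_{i\in S}(f([i])-f([i-1]))$. The right-hand side has mean $1/2$, so $G_{\mathbb{SM}}\ge1/2$.

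For the converse we use a construction of the type in [8, 12]. Let $h(X)=\min\{|X|,n/3\}$ and $c=2\sqrt{2n\ln q}=o(n)$. For balanced $S$, consider the monotone submodular function
$$g(X)=\min\big\{n/3,\ |X\setminus S|+\min\{|X\cap S|,\ n/6+c\}\big\}.$$
It equals $h$ whenever $|X\cap S|\le n/6+c$. Any other known $X$ has $|X\setminus S|>n/6$ by balance, so both functions equal $n/3$ there. Thus $g$ is an extension of $h$. For large $n$ we have $h(S)=n/3$ and $g(S)\le n/6+c$. Divide by $n/3$ and apply (5). ∎

### A.6 Exponential budgets

Define
$$I(x,y)=H\Big(\frac{x+y}2\Big)-\frac{H(x)+H(y)}2,$$
so that $I(p,0)=R(p)$.

**Lemma 5.** *Let $2/3\le p<1$ and $x,y\in[0,1]$. If $x>p+\sqrt{py}$, then $I(x,y)\ge R(p)$.*

*Proof.* With $m=(x+y)/2$,
$$2\ln2\cdot\partial_xI=\ln\frac{x(1-m)}{m(1-x)},\qquad2\ln2\cdot\partial_yI=-\ln\frac{m(1-y)}{y(1-m)}.$$
In particular, $I$ increases in $x$ for $x\ge y$. It therefore suffices to show that $I$ increases along the curve $x=p(1+u)$, $y=pu^2$ for $0<u<1/p-1$. Note that $u<1/2$.

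Put $w=1+u+u^2\in(1,7/4)$, so that $m=pw/2$. The derivative of $I$ along the curve has the sign of
$$\ln\frac{x(1-m)}{m(1-x)}-2u\ln\frac{m(1-y)}{y(1-m)}.\tag{8}$$
We have $x/m=2(1+u)/w$, $m/y=w/(2u^2)$ and $(1-y)/(1-m)\le2$. For fixed $u$, the ratio $(1-m)/(1-x)$ increases with $p$, so it is at least its value $(3-w)/(1-2u)$ at $p=2/3$. Hence (8) is at least $A(u)-B(u)$, where
$$A(u)=\ln\frac{2(1+u)(3-w)}{w(1-2u)},\qquad B(u)=2u\ln\frac w{u^2}.$$

Now $A(0)=\ln4$, and since $w(3-w)\ge2$,
$$A'(u)=\frac1{1+u}-\frac{3(1+2u)}{w(3-w)}+\frac2{1-2u}\ge(1-u)-\frac32(1+2u)+2(1+2u)=\frac32.$$
On the other hand, the inequality $\ln(1/u)\le\ln3+1/(3u)-1$ gives
$$B(u)\le\frac43+\Big(2\ln\frac74+4\ln3-4\Big)u\le\frac43+1.52\,u.$$
Thus $A(u)-B(u)\ge\ln4-4/3-0.01>0$. ∎

Call $S$ *typical* if $\big||S|-n/2\big|\le n^{2/3}$. This holds with probability $1-o(1)$.

**Proof of Proposition 9, upper bounds.** Fix $0<p'<p$ and let $k=\lceil p'n/2\rceil$. Draw $\lfloor t/2\rfloor$ independent uniform sets of size $k$, and query them together with their complements.

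For a fixed typical $S$, a draw lies in $S$ with probability
$$\binom{|S|}k\Big/\binom nk=2^{-nR(p')+o(n)}.$$
So the expected number $\mu$ of such draws is exponentially large. By the Chernoff bound, with probability $1-o(1)$ at most $(1+1/n)\mu$ draws lie in $S$, and every $i\in S$ belongs to at least $(1-1/n)\mu k/|S|$ of them. Call $S$ *good* if it is typical and this happens. Fix the draws so that a $1-o(1)$ fraction of all sets is good.

For XOS functions, sum the constraints $a(K)\le\phi(k)$ over the draws $K$ inside a good set $S$. This gives $(p'-o(1))\,a(S)\le\phi(k)$ for every $a\in P$. By monotonicity and (3),
$$\underline f(S)\ge\phi(k)\ge(p'-o(1))\,\overline f(S).$$
Since $\overline f\le1$, the gap at $S$ is at most $1-p'+o(1)$. Let $p'\to p$.

For SAM functions and $\rho>\rho_0$, take $p'=2/3$. If both $S$ and $N\setminus S$ are good, then $S$ contains a known set of size $k$ and lies in a known set of size $n-k\le2k$. Hence
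$$\overline f(S)\le\phi(n-k)\le2\phi(k)\le2\underline f(S),$$
and the gap at $S$ is at most $1/2$. ∎

**Proof of Proposition 9, lower bounds for $\mathbb S^n$ and $\mathbb{SAM}^n$.** Let $v(X)=1$ if $|X|>n/2$, and $v(X)=0$ otherwise. For typical $S$ define
$$v_S(X)=\begin{cases}1&\text{if }X\supseteq S,\\0&\text{if }X\cap S=\emptyset,\\v(X)&\text{otherwise.}\end{cases}$$
Each $v'\in\{v,v_S,v_{N\setminus S}\}$ is monotone and never equals $1$ on two disjoint sets. So $-v'$ is subadditive. The function $(1+v')/2$ is SAM, because it is monotone and takes values in $\{1/2,1\}$ on non-empty sets.

The functions $v_S$ and $v_{N\setminus S}$ differ from $v$ only within Hamming distance $n^{2/3}$ of $S$ or of $N\setminus S$. A ball of this radius has $2^{o(n)}$ points, and $\rho<1$. So with probability $1-o(1)$, all three functions agree on $\mathcal K$. But $v_S(S)=1$ and $v_{N\setminus S}(S)=0$. The gap at $S$ is then $1$ for $f=-v$, and at least $1/2$ for $f=(1+v)/2$. ∎

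**Proof of Proposition 9, lower bound for $\mathbb{XOS}^n$.** Let $\rho>\rho_0$, so that $p>2/3$. Fix $p<p'<p''<1$ and put $b=p''n/2$. Define $\psi\colon(0,\infty)\to\mathbb R$ by
$$\psi(z)=b\quad(z\le b),\qquad\psi\big(b(1+u+u^2)\big)=b(1+u)\quad(u\ge0).$$
The function $\psi$ is non-decreasing, it is concave on $[b,\infty)$, and $\psi(z)/z$ is non-increasing. So $h(X)=\psi(|X|)$ is XOS by Lemma 1. Since $n\le3b$ and $\psi(3b)=2b$, we have $h(N)\ge2n/3$.

Condition on a typical size $|S|=s$. For a fixed set $K$ and each possible value $j$,
$$\Pr[|K\cap S|=j]=\binom sj\binom{n-s}{|K|-j}\Big/\binom n{|K|}=2^{-nI(x,y)+o(n)},$$
where $x=j/s$, $y=(|K|-j)/(n-s)$, and the error term is uniform. Since $R(p')>\rho$, a union bound over $K$ and $j$ shows that, with probability $1-o(1)$, every known set has $I(x,y)<R(p')$. Lemma 5 then gives $x\le p'+\sqrt{p'y}$. For large $n$ this implies
$$|K\cap S|\le b+\sqrt{b\,|K\setminus S|}\qquad\text{for all }K\in\mathcal K.\tag{9}$$
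Fix a typical $S$ satisfying (9).

*The upper completion.* We claim that $|K\cap S|\le h(K)$ for every known $K$. This is clear if $|K|\le b$. If $|K|=b(1+u+u^2)$ and $|K\cap S|>b(1+u)$, then $|K\setminus S|<bu^2$, which contradicts (9). Thus $\mathbf 1_S\in P$, and $\overline h(S)\ge|S|$.

*The lower completion.* Known sets $T$ with $|T|\le b$ contribute at most $b$ in (3), by the clauses of Lemma 1. Now let $T$ be known with $|T|=b(1+u+u^2)$ and $u>0$. By the claim, $|T\cap S|\le b(1+u)<|T|$, so we may define
$$a=\frac{\mathbf 1_T+bu\,\nu_{T\setminus S}}{1+u}.$$
Then $a(T)=b(1+u)=h(T)$ and $a(S)=|T\cap S|/(1+u)\le b$.

To see that $a\in P$, consider a set $K$ with $z=|K\cap T|\ge1$. Then $a(K)\le(z+bu)/(1+u)$. This increasing affine function of $z$ equals $\psi$ at $z=b$ and at $z=|T|$. It is therefore at most $\psi$ on $(0,b]$, and by concavity also on $[b,|T|]$. So $a(K)\le h(K)$. Hence $a\in P_T$, and (3) gives $\underline h(S)\le b$.

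Finally, let $f=\min\{h,n/2\}/(n/2)$. By Lemma 1, with probability $1-o(1)$ we have $\overline f(S)\ge1-o(1)$ and $\underline f(S)\le p''$. Thus $D_{\mathbb{XOS}}(n,t)\ge1-p''-o(1)$, and letting $p''\to p$ completes the proof. ∎
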